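\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}
\title{Winch-Only Exact Controllability of a Nonlinear Planar Cable\\ Near Its Rest States in Deep-sea Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep-sea construction vessel lowers a payload on an elastic cable of time-varying length. Vibration controllers for this system take the length as given and act through additional actuators. In this paper the length is the only input. The plant is the planar, geometrically exact model of a heavy, taut, undamped Hookean cable whose payload is subject to a constant drag force. States have Lipschitz tension, velocity, curvature and angular velocity. It is proved that the plant is exactly controllable near its rest states if and only if the drag is nonzero. In that case the winch steers every state close to rest at one length to every state close to rest at any other length, with no condition on the resonances of the cable. Outside a discrete set of critical lengths, local control is possible in any time exceeding the sum of the longitudinal and lateral round-trip times, and the linearized plant admits no smaller threshold. At a critical length the linearization is uncontrollable, but the nonlinear plant is still controllable in a longer time. The controls are open loop and depend on the full initial state.
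\end{abstract}

\begin{IEEEkeywords}
wave PDE, moving boundary, underactuated system, exact controllability, vibration control.
\end{IEEEkeywords}

\section{Introduction}
\paragraph{Deep-sea construction vessels}
A deep-sea construction vessel sets heavy equipment on the seabed at the end of a long steel cable. The cable stretches and sways as it is paid out, and the remaining vibration limits the accuracy of the landing. Wang and Krstic \cite{WK} described these motions by two coupled wave PDEs on a time-varying domain. They prescribed the cable length, placed two force actuators at the crane, and stabilized the linearized model by output feedback. Their nonlinear model was examined only in simulation.

Two features of their model suggest a further question. The winch that sets the length is itself an input. Also, the in-domain couplings of the two wave PDEs are proportional to the curvature that the current gives to the cable. Can the winch alone, acting through this curvature, remove every vibration of the nonlinear cable?

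\paragraph{Vibration control of cables}
Lateral actuation of linear hanging cables is well understood \cite{Bohm,PR,Kchain}. For geometrically exact strings, exact controllability near and between stretched equilibria is known when all components of the motion are actuated at the controlled ends \cite{Schmidt,LS}. Axial actuation alone has been used to damp cable models with a few modes \cite{Fujino,Gattulli}.

\paragraph{Coupled wave PDEs with fewer inputs than equations}
One boundary input can control several linear wave equations through lower-order couplings \cite{Alabau,AdT,AKM}. The resulting state spaces typically give the components different regularities. Nonlinear systems with a reduced number of inputs have been treated with internal controls \cite{ACO,Zhang}, and \cite{Zhang} notes the absence of boundary results. The constructive method for quasilinear systems in \cite{LiRao} uses a control for every wave entering at a controlled end. The cable has two different speeds, one of which depends on the state, and its single input is the position of the boundary.

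\paragraph{Contribution}
For the model of Section \ref{sec:problem}, the following results are obtained.
\begin{itemize}
\item The winch exactly controls the nonlinear cable between neighborhoods of any two rest states if and only if the current is nonzero (Theorem \ref{th:main}). No nonresonance, genericity or small-sag assumption is made.
\item At every length outside a discrete critical set, local exact controllability holds in any time above the sum of the two round-trip times, with a control proportional to the size of the data (Theorem \ref{th:local}).
\item The mechanism is identified. Tension waves generate lateral waves at both ends of the cable, and gravity makes this conversion strictly stronger at the payload than at the winch. This inequality allows a nonlinear inversion without loss of derivatives.
\end{itemize}
To the best of our knowledge, this is the first exact controllability result for the coupled vibrations of a nonlinear elastic cable with one scalar boundary input. Table \ref{tab} gives a comparison.

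Several ideas come from earlier work. Parametrizing the motion by the payload follows \cite{PR}, and exchanging the roles of space and time follows \cite{LiRao}. Lemma \ref{lm:R} adapts the compactness--uniqueness argument of \cite{BLR}. Critical lengths were first met for the Korteweg--de Vries equation \cite{Rosier}. They are bypassed here by the return method \cite{Coron} and a quasi-static deformation \cite{CT}. The length of a domain was used as a control for a Schr\"odinger equation in \cite{Beauchard}.

\begin{table}[!ht]
\centering
\caption{Comparison with related results.}\label{tab}
\begin{tabular}{llll}
\hline
 & Plant & Inputs & Result\\ \hline
\cite{WK} & linearized planar cable & two boundary forces & output-feedback stabilization\\
\cite{Schmidt,LS} & geometrically exact strings & fully actuated ends & exact controllability near equilibria\\
\cite{Alabau,AdT,AKM} & linear coupled wave PDEs & one boundary input & exact controllability\\
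\cite{ACO,Zhang} & nonlinear coupled PDEs & one internal input & exact controllability\\
This paper & geometrically exact planar cable & cable length only & exact controllability near equilibria\\ \hline
\end{tabular}
\end{table}

\paragraph{Organization}
Section \ref{sec:problem} presents the model and the critical lengths. Section \ref{sec:local} constructs the control at a noncritical length. Section \ref{sec:global} treats arbitrary lengths and proves the main result. Section \ref{sec:end} concludes, and the Appendix contains two longer proofs.

\paragraph{Notation}
The supremum norm is $\|\cdot\|_0$, and $\|\cdot\|_1$ is the supremum norm plus the Lipschitz constant. A bar marks a value at rest. The constant $C$ may change from line to line.

\section{Problem Formulation}\label{sec:problem}
\subsection{Modeling}
Let $x\in[0,l(t)]$ be the unstretched arc length measured from the payload. Let $r(x,t)\in\mathbb R^2$ be the position relative to a fixed sheave on the ship. Forces are divided by the axial stiffness, and time is scaled so that longitudinal waves have unit speed. The geometrically exact string equations \cite{Antman} with Hooke's law are
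\begin{align}
r_{tt}&=n_x-g\mathbf j,\qquad n=r_x-r_x/|r_x|,\label{m1}\\
r_{tt}(0,t)&=\mu\,(n(0,t)-F),\label{m2}\\
r(l(t),t)&=0.\label{m3}
\end{align}
Here $\mathbf j=(0,1)$, $g$ is the submerged weight of the cable per unit length, and $\mu$ is its linear density divided by the payload mass. The vector $F=(F_1,F_2)$ balances the drag and the submerged weight of the payload. As in \cite{WK}, the drag is constant and acts on the payload only. Unlike in \cite{WK}, the strain is not truncated and there is no damping. The only input is $l(t)$.

\begin{assum}\label{a1}
The constants $g$, $\mu$ and $F_2$ are positive.
\end{assum}
\begin{assum}\label{a2}
The drag $F_1$ is nonzero.
\end{assum}
Both assumptions are in force except in Theorem \ref{th:main}, part 3). After a reflection we may take $F_1>0$.

\subsection{Reformulated plant}
Let $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$, and write
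\[
r_x=\nu e,\qquad r_t=ae+be^\perp,\qquad N=\nu-1,\qquad \kappa=\theta_x,\qquad\omega=\theta_t .
\]
Then $N$ is the tension and $c=\sqrt{N/\nu}<1$ is the speed of lateral waves. For $V=(N,a,\kappa,\omega,\theta,b,r)$, equation \eqref{m1} becomes
\begin{equation}\label{hyp}
\begin{aligned}
N_x&=a_t-b\omega+g\sin\theta,& a_x&=N_t+b\kappa,\\
N\kappa_x+2\kappa N_x&=\nu\omega_t+2\omega N_t,& \omega_x&=\kappa_t,
\end{aligned}
\end{equation}
together with
\begin{equation}\label{forms}
\begin{aligned}
d\theta&=\kappa\,dx+\omega\,dt,\\
db&=(\nu\omega-a\kappa)\,dx+(N\kappa-a\omega-g\cos\theta)\,dt,\\
dr&=\nu e\,dx+(ae+be^\perp)\,dt.
\end{aligned}
\end{equation}
By direct differentiation, \eqref{hyp} and the preceding lines of \eqref{forms} imply that each right-hand side in \eqref{forms} is a closed form. Therefore a Lipschitz solution of \eqref{hyp} satisfies \eqref{forms} as soon as it does so along the curves of a foliation and along one transversal curve.

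The boundary conditions at $x=0$ are
\begin{equation}\label{bot}
a_t-b\omega=\mu(N-F\cdot e),\qquad N\kappa-g\cos\theta=-\mu F\cdot e^\perp .
\end{equation}
At $x=l(t)$, condition \eqref{m3} and its derivatives give
\begin{equation}\label{top}
r=0,\qquad b=0,\qquad a=-\nu\dot l,\qquad N\kappa-g\cos\theta+\nu(2\dot l\omega+\dot l^2\kappa)=0.
\end{equation}

A \emph{motion} is a pair $(l,V)$, with $l\in W^{2,\infty}$ and $V$ Lipschitz, that satisfies \eqref{hyp}--\eqref{top} almost everywhere, with $N>0$ and $|\dot l|<\min_x c$. Every motion solves \eqref{m1}--\eqref{m3}. Every smooth solution obeying the two inequalities is a motion.

A \emph{state} is a length $l>0$ and a Lipschitz function $V$ on $[0,l]$ that satisfy the $dx$ parts of \eqref{forms}, the second condition in \eqref{bot}, the conditions \eqref{top} with $\dot l:=-a(l)/\nu(l)$, and the same two inequalities. The distance between two states is
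\[
|l-l^*|+\|V(l\,\cdot)-V^*(l^*\cdot)\|_1,
\]
with the norm taken on $[0,1]$. Motions can be concatenated and reversed in time.

The \emph{rest state} $E_L$ of length $L$ has $\bar n=F+gx\,\mathbf j$. Thus
\begin{equation}\label{rest}
\bar N=|F+gx\,\mathbf j|,\qquad \bar N'>0,\qquad \bar\kappa=\frac{g\cos\bar\theta}{\bar N}=\frac{gF_1}{\bar N^2}.
\end{equation}
These formulas hold for all $x\ge0$, and only $\bar r$ depends on $L$.

We use the following classical results. Consider a quasilinear hyperbolic system on an interval, with smooth coefficients and a smooth basis of left eigenvectors. Suppose that each speed is nonzero or identically zero, and that the smooth boundary conditions can be solved for the incoming components.
\begin{itemize}
\item Data that are $C^1$ and compatible give a unique $C^1$ solution. It persists while it stays bounded in $C^1$ and in a compact subset of the region where the hypotheses hold. It is smooth if the data are smooth and compatible to all orders \cite{LiYu}.
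\item If zero is a solution, then on any given time interval, data of small $C^1$ norm $d$ give a solution of $C^1$ norm $O(d)$. The same holds for the Cauchy problem. See \cite{Wang} and, in the autonomous case, \cite[Thm.~2.1, Cor.~2.1]{LRW}.
\end{itemize}
The second statement extends to Lipschitz data that satisfy the boundary conditions: approximate them uniformly by compatible data of $C^1$ norm $O(d)$ and pass to the limit. The difference of two Lipschitz solutions solves a linear hyperbolic system with bounded zeroth-order coefficients. Integration along characteristics then gives uniqueness, and Lipschitz dependence on the data in $\|\cdot\|_0$.

\begin{lem}\label{lm:wp}
1) A motion is determined by $l(\cdot)$ and its state at one instant.

2) Fix a smooth motion on a compact interval containing $t_*$. Every state at a small distance $d$ from its state at $t_*$ lies, at time $t_*$, on a motion defined on the same interval. The two motions differ by $O(d)$ in Lipschitz norm, in the variables $(x/l,t)$.

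3) If $l$ is smooth and constant for $t\le0$, there is a smooth motion starting from rest. It persists while $V$ is bounded in $C^1$ and both $N$ and $\min_xc-|\dot l|$ stay away from zero.
\end{lem}
\begin{proof}
Put $z=x/l(t)$. Use \eqref{hyp}, and impose \eqref{forms} along the lines $z=\text{const}$. Add an unknown $a_0$ with $\partial_ta_0=b\omega+\mu(N-F\cdot e)$ at fixed $z$, initially equal to $a$. The speeds are $(\pm1-z\dot l)/l$, $(\pm c-z\dot l)/l$ and zero.

At $z=0$ impose $a=a_0$ and the second condition in \eqref{bot}. At $z=1$ impose the last two conditions in \eqref{top}. Lateral eigenvectors have no $(N,a)$ components, so these conditions are triangular in the incoming components. At $z=1$ the diagonal entries are nonzero multiples of $1\pm\dot l$ and $(c\pm\dot l)^2$, and at $z=0$ they are also nonzero. Hence the classical results apply in both time directions.

The initial line is transversal to the foliation, so \eqref{forms} holds everywhere. The last condition in \eqref{top} then says that $b(l(t),t)$ is constant, which yields the first two. For part 2), add an affine function of $t$ to the reference length so as to match $l$ and $\dot l$ at $t_*$. Treat its two coefficients as unknowns of zero speed, and subtract the reference solution.
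\end{proof}

\subsection{Linearization and critical lengths}
Let $G=I+\bar N^{-1}\bar e^\perp(\bar e^\perp)^T$. The linearization at $E_L$, written for the perturbation $\psi$ of $n$, is
\begin{equation}\label{lin}
G\psi_{tt}=\psi_{xx},\qquad \psi_x(0,t)=\mu\psi(0,t),\qquad \psi_x(L,t)=-\bar\nu(L)\bar e(L)\,\ddot l(t).
\end{equation}
Its modes solve the positive self-adjoint problem
\begin{equation}\label{eig}
-\psi''=k^2G\psi,\qquad \psi'(0)=\mu\psi(0),\qquad\psi'(L)=0 .
\end{equation}
The length $L$ is \emph{critical} if \eqref{eig} has a nontrivial solution with $\bar e(L)\cdot\psi(L)=0$. Such a mode causes no change of tension at the winch, and the input in \eqref{lin} does not affect it.

Two quantities govern the design:
\begin{equation}\label{gamma}
\tau=\int_0^L\frac{dx}{\bar c},\qquad
\gamma=\sqrt{\bar c}\,\bar\kappa\,(1+2\bar N)=gF_1\Big(2+\frac1{\bar N}\Big)\bar N^{-3/4}(1+\bar N)^{-1/4}.
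\end{equation}
The lateral travel time $\tau$ exceeds the longitudinal travel time $L$. The function $\gamma$ measures the conversion of tension waves into lateral waves at a boundary. By \eqref{rest} we have $\gamma'<0$, and so
\begin{equation}\label{beta}
\beta:=\gamma(L)/\gamma(0)\in(0,1).
\end{equation}

\begin{lem}\label{lm:crit}
Every bounded interval contains only finitely many critical lengths. For some values of the parameters, critical lengths exist.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Control Design at a Noncritical Length}\label{sec:local}
Fix $L$ and $T>2(L+\tau)$. Choose $t_0$ and $t_1$ with
\[
L<t_0,\qquad t_1<T-L,\qquad t_1-t_0>2\tau,
\]
and set $\mathcal I=[t_0,t_1]$ and $\mathcal J=[t_0-\tau,t_1+\tau]$. We shall choose the motion of the payload on $\mathcal I$, solve the cable equations upward, and require the cable to pass through the sheave.

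\subsection{Parametrization by the payload}
Let $y=r(0,\cdot)$ and $\theta_0=\theta(0,\cdot)$. Regard $\zeta=(y,\dot y,\theta_0)\in\mathbb R^5$ as the state of an ODE with a fictitious input $u=(u_+,u_-)$:
\begin{equation}\label{ode}
\ddot y=\mu\big(N_0e(\theta_0)-F\big),\qquad
N_0=\bar N(0)-\frac{u_++u_-}{2\gamma(0)},\qquad
\dot\theta_0=\frac{\sqrt{\bar c(0)}}{2\bar N(0)}(u_+-u_-).
\end{equation}
Its linearization consists of chains of two and three integrators, so it is controllable. Every motion defines a solution of \eqref{ode}.

Conversely, let $(\zeta,u)$ solve \eqref{ode} on $[-3T,4T]$ with $\|\zeta-\bar\zeta\|_0+\|u\|_1$ small. It determines $V(0,t)$, with $N=N_0$ and with $\kappa$ given by \eqref{bot}. Then \eqref{bot} and \eqref{forms} hold along $x=0$. Extend these data by constants to all $t$. Solve \eqref{hyp} and the $dx$ parts of \eqref{forms} on $0\le x\le L+1$, with $x$ as the evolution variable. The classical results give a solution with
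\begin{equation}\label{side}
\|W\|_j\le C\|W(0,\cdot)\|_j\quad(j=0,1),\qquad W=V-\bar V,
\end{equation}
and \eqref{forms} holds for $-3T\le t\le4T$.

For $-2T\le t\le3T$, define $l(t)$ near $L$ and a scalar \emph{miss} $\Phi$ by
\begin{equation}\label{miss}
\bar e(L)\cdot r(l(t),t)=0,\qquad \Phi(t)=2\sqrt{\bar c(L)}\;\bar e^\perp(L)\cdot r(l(t),t).
\end{equation}
The root $l(t)$ is unique because $\bar e(L)\cdot\bar r'(L)>0$. The pair $(l,V)$ is a motion precisely when $\Phi=0$.

The velocity and acceleration of $r(l(t),t)$ are parallel to $\bar e^\perp(L)$. With $\vartheta=\theta-\bar\theta(L)$, this gives at $x=l(t)$
\begin{equation}\label{Xi}
\dot l=\frac{b\tan\vartheta-a}{\nu},\qquad
\ddot\Phi=\Xi(V):=\frac{2\sqrt{\bar c(L)}}{\cos\vartheta}\Big(N\kappa-g\cos\theta+\nu(2\dot l\omega+\dot l^2\kappa)\Big).
\end{equation}
The function $\Xi$ is smooth and vanishes at $\bar V(x)$ for all $x$ near $L$. Also $|l-L|+|\dot l|\le C\|W\|_0$ and $|\ddot l|\le C\|W\|_1$.

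A superscript $\ell$ denotes the same construction for the linearized equations. In particular $\Phi^\ell=2\sqrt{\bar c(L)}\,\bar e^\perp(L)\cdot r^\ell(L,\cdot)$.

\subsection{Reduction to a difference equation}
Follow the characteristics $dt/dx=\mp1/c$ and $dt/dx=\mp1$ from $(l(t),t)$ to $x=0$. Call the arrival times $\phi_\pm(t)$ and $\eta_\pm(t)$, respectively. Write $\phi=(\phi_+,\phi_-,\eta_+,\eta_-)$, which at rest equals $\phi^0=(t+\tau,t-\tau,t+L,t-L)$. Gronwall's inequality gives $\|\phi-\phi^0\|_1\le C\|W\|_1$. Define
\begin{equation}\label{Sigma}
\Sigma_\phi u=u_+\circ\phi_++u_-\circ\phi_--\frac\beta2\sum_{j=\pm}(u_++u_-)\circ\eta_j,\qquad \Sigma_0=\Sigma_{\phi^0}.
\end{equation}

\begin{lem}\label{lm:diff}
For $\|W\|_1$ small, and for any solution $W^\ell$ of the linearized construction,
\begin{align}
\|\ddot\Phi-\Sigma_\phi u\|_1&\le C\big(\|W\|_0+\|W\|_1^2\big),\label{e1}\\
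\|\ddot\Phi^\ell-\Sigma_0u^\ell\|_1&\le C\|W^\ell\|_0,\label{e2}\\
\|\ddot\Phi-\ddot\Phi^\ell\|_0&\le C\big(\|(W-W^\ell)(0,\cdot)\|_0+\|W\|_1^2\big).\label{e3}
\end{align}
\end{lem}
\begin{proof}
Let a tilde denote the deviation from rest, and put $\hat\kappa=\tilde\kappa-2\bar\kappa\tilde N$ and $\hat\omega=\omega-2\bar\kappa a$. Introduce the Riemann variables
\[
P_\pm=\tilde N\pm a,\qquad Q_\pm=\bar N\sqrt{\bar c}\,(\hat\kappa\pm\hat\omega/\bar c).
\]
The linearization of \eqref{hyp} gives $(\partial_x\mp\partial_t)P_\pm=g\tilde\theta\cos\bar\theta\pm\bar\kappa b$. Up to undifferentiated terms in $\tilde N,a,\tilde\theta,b$, it also gives
\[
\hat\kappa_x=\bar c^{-2}\hat\omega_t-2(\bar N'/\bar N)\hat\kappa,\qquad\hat\omega_x=\hat\kappa_t.
\]
The weight $\bar N\sqrt{\bar c}$ cancels the coefficient of $Q_\pm$ in $(\partial_x\mp\bar c^{-1}\partial_t)Q_\pm$. Hence $Z=(P_+,P_-,Q_+,Q_-,\tilde\theta,b,\tilde r)$ solves
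\begin{equation}\label{Z}
Z_x=\mathcal A(x,Z)Z_t+\mathcal B(x,Z),\qquad
\mathcal A(x,0)=\operatorname{diag}(\bar\lambda_j)=\operatorname{diag}(1,-1,\bar c^{-1},-\bar c^{-1},0,0,0,0),
\end{equation}
where $\mathcal B(x,0)=0$ and $\partial_{Z_i}\mathcal B_i(x,0)=0$ for $i\le4$.

Put $\Delta=\|W\|_0+\|W\|_1^2$, and call a function of $t$ negligible if its norm $\|\cdot\|_1$ is $O(\Delta)$. Suppose first that $Z$ is smooth, and fix $i\le4$. Let $\ell_i(x,Z)$ be a left eigenvector of $\mathcal A$ with eigenvalue $\lambda_i$, equal to the $i$th unit vector at $Z=0$. Let $D_i=\partial_x-\lambda_i\partial_t$ and $m_{ij}=\partial_{Z_j}\mathcal B_i(x,0)$. Equation \eqref{Z} and its time derivative give
\[
D_i(\ell_iZ_t)=\sum_{j\ne i}m_{ij}\,\partial_tZ_j+O(\Delta),\qquad
D_iZ_j=(\bar\lambda_j-\bar\lambda_i)\,\partial_tZ_j+O(\Delta).
\]
Consequently
\[
D_i\Big(\ell_iZ_t-\sum_{j\ne i}\frac{m_{ij}Z_j}{\bar\lambda_j-\bar\lambda_i}\Big)=O(\Delta).
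\]
So $\partial_tZ_i$ changes by $O(\Delta)$ along an $i$th characteristic, and so does $Z_i$. Since $\dot l$ and $\dot\phi-\dot\phi^0$ are $O(\|W\|_1)$, the functions
\begin{equation}\label{transport}
Q_\pm(l(t),t)-Q_\pm(0,\phi_\pm(t)),\qquad P_\pm(l(t),t)-P_\pm(0,\eta_\pm(t))
\end{equation}
are negligible. For Lipschitz $Z$, mollify the data of \eqref{Z}, keep the curve $l$ fixed, and pass to the uniform limit using \eqref{side}.

Up to a quadratic term,
\[
2\sqrt{\bar c}\,(N\kappa-\bar N\bar\kappa)=Q_++Q_-+\gamma(P_++P_-).
\]
The functions $\zeta-\bar\zeta$ and $\tilde\theta(l(t),t)$ are negligible. Therefore \eqref{bot}, \eqref{ode} and \eqref{Xi} give, up to negligible functions,
\[
Q_\pm(0,\cdot)=u_\pm,\qquad P_\pm(0,\cdot)=-\frac{u_++u_-}{2\gamma(0)},\qquad
\ddot\Phi=\big[Q_++Q_-+\gamma(L)(P_++P_-)\big]_{x=l(t)} .
\]
Together with \eqref{transport} this proves \eqref{e1}. The same calculation without quadratic terms proves \eqref{e2}. Finally, $W-W^\ell$ solves the linearized system with a source of size $O(\|W\|_1^2)$, and $W(l(t),t)-W(L,t)=O(\|W\|_1^2)$. This proves \eqref{e3}.
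\end{proof}

\subsection{Right inverses}
Let $\mathcal K_\rho$ be the set of quadruples $\phi$ of Lipschitz functions on $\mathcal J$ such that
\[
\|\phi-\phi^0\|_1\le\rho,\qquad\phi_+(t_0-\tau)=t_0,\qquad\phi_-(t_1+\tau)=t_1.
\]
Extend them to $\mathbb R$ with unit slope. For small $\rho$, the operator $\Sigma_\phi$ maps functions supported in $\mathcal I$ to functions supported in $\mathcal J$, because $L<\tau$.

\begin{lem}\label{lm:S}
There is $\rho_0>0$ such that, for $\phi\in\mathcal K_{\rho_0}$, the operator $\Sigma_\phi$ has a linear right inverse $S_\phi$. It maps continuous functions supported in $\mathcal J$ to continuous functions supported in $\mathcal I$, and
\[
\|S_\phi h\|_j\le C\|h\|_j\quad(j=0,1),\qquad\|(S_\phi-S_{\phi^*})h\|_0\le C\|\phi-\phi^*\|_0\|h\|_1 .
\]
Moreover, $S_0:=S_{\phi^0}$ preserves the class $C^1(\mathbb R)$.
\end{lem}
\begin{proof}
Since $t_0+\tau<t_1-\tau$, there are smooth functions $\chi_\pm\ge0$, with compact supports in $(-\infty,t_1-\tau)$ and $(t_0+\tau,\infty)$ respectively, whose sum is at most one and equals one on $\mathcal J$. Set
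\[
B_\phi h=\big((\chi_+h)\circ\phi_+^{-1},(\chi_-h)\circ\phi_-^{-1}\big),\qquad
M_\phi h=\frac12\sum_{i,j=\pm}(\chi_ih)\circ\phi_i^{-1}\circ\eta_j .
\]
If $h$ is supported in $\mathcal J$ and $\rho_0$ is small, then $B_\phi h$ is supported in $\mathcal I$ and $\Sigma_\phi B_\phi h=h-\beta M_\phi h$.

Let $h^\#(t)=\sum_{m\in\mathbb Z}h(t+2m\tau)$, and write $M_0=M_{\phi^0}$. Then
\[
(M_0h)^\#(t)=\frac12\sum_{j=\pm}\big((\chi_++\chi_-)h\big)^\#(t+\tau+jL).
\]
By positivity and induction, $0\le M_0^m1\le\|(\chi_++\chi_-)^\#\|_0$ for all $m\ge1$. By \eqref{beta} we can fix $m$ with $\beta^mM_0^m1\le1/4$.

The function $M_\phi^mh$ is a finite sum of terms $w\cdot(h\circ\varphi)$. The weights $w\ge0$ are Lipschitz and add up to $M_\phi^m1$. For small $\rho_0$, we have $\beta^mM_\phi^m1\le1/3$, and every $\varphi$ has Lipschitz constant at most $3/2$. Thus
\[
\|(\beta M_\phi)^mh\|_0\le\tfrac12\|h\|_0,\qquad\|(\beta M_\phi)^mh\|_1\le\tfrac12\|h\|_1+C\|h\|_0 .
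\]
The Neumann series for $S_\phi=B_\phi(I-\beta M_\phi)^{-1}$ therefore converges in both norms, uniformly in $\phi$. In particular $S_0$ preserves $C^1$. The difference estimate is immediate for $B_\phi$ and $M_\phi$, and follows for $S_\phi$ from the resolvent identity.
\end{proof}

Let $\mathcal U$ be the space of continuous inputs supported in $\mathcal I$ that steer the linearization of \eqref{ode} from zero to zero. By controllability, $\mathcal U$ has a complement spanned by smooth inputs $\omega_1,\dots,\omega_5$ with compact support in the interior of $\mathcal I$. Let $\Pi$ be the projection onto $\mathcal U$ along this complement.

Let $\mathcal Y$ be the space of continuous functions supported in $\mathcal J$ with $\int h=\int th=0$. Both spaces carry the norm $\|\cdot\|_0$. In both, the smooth elements with compact support in the open interval are dense; call these test elements. For $u\in\mathcal U$ the miss $\Phi^\ell$ is supported in $\mathcal J$. Hence $\Lambda u=\ddot\Phi^\ell$ defines a bounded operator $\Lambda:\mathcal U\to\mathcal Y$.

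\begin{lem}\label{lm:R}
If $L$ is not critical, then $\Lambda$ has a bounded right inverse $R$ with $\|(R-S_0)h\|_1\le C\|h\|_0$.
\end{lem}
\begin{proof}
On $\mathcal Y$ write $\Lambda\Pi S_0=I+K$, where
\[
K=(\Lambda-\Sigma_0)\Pi S_0+\Sigma_0(\Pi-I)S_0 .
\]
By \eqref{e2} and density, $\|Kh\|_1\le C\|h\|_0$. So $K$ is compact, and the annihilator $\mathcal N\subset\mathcal Y^*$ of the range of $\Lambda$ has finite dimension.

Let $\varpi\in\mathcal N$, and let $h\in\mathcal Y$ be a test element. The input $u=\Pi S_0h$ is $C^1$. Hence $\dot u\in\mathcal U$ and $\Lambda\dot u=\dot h+\frac d{dt}Kh$, and it follows that
\[
|\varpi(\dot h)|=\big|\varpi\big(\tfrac d{dt}Kh\big)\big|\le C\|h\|_0 .
\]
Thus $h\mapsto\varpi(\dot h)$ extends to an element of $\mathcal Y^*$. It annihilates the images of test elements, so it belongs to $\mathcal N$.

Identify $\varpi$ with the distribution $f\mapsto\varpi(\ddot f)$ on the interior of $\mathcal J$. We have shown that $\mathcal N$ is invariant under differentiation. If $\mathcal N\ne0$, its complexification therefore contains an exponential $e^{-\lambda t}$.

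Test elements of $\mathcal U$ correspond to arbitrary smooth payload displacements $\xi$ with compact support in the interior of $\mathcal I$. Let $\Psi$ be the matrix solution of $\Psi''=\lambda^2G\Psi$ with $\Psi(0)=I$ and $\Psi'(0)=\mu I$. We have $\psi(0,\cdot)=\ddot\xi/\mu$, $\psi_x(0,\cdot)=\ddot\xi$ and $r^\ell_{tt}=\psi_x$. The two-sided Laplace transform then gives
\[
\int e^{-\lambda t}\Phi^\ell\,dt=\frac{2\sqrt{\bar c(L)}}{\mu}\;\bar e^\perp(L)^T\Psi'(L)\int e^{-\lambda t}\xi\,dt,
\]
also at $\lambda=0$ by continuity. Since $\xi$ is arbitrary, $\bar e^\perp(L)^T\Psi'(L)=0$.

Now solve $\psi''=\lambda^2G\psi$ with $\psi(L)=\bar e^\perp(L)$ and $\psi'(L)=0$. The row vector $\psi^T\Psi'-\psi'^T\Psi$ is constant and vanishes at $L$. Its value at $0$ gives $\psi'(0)=\mu\psi(0)$. So $L$ is critical, a contradiction. Hence $\mathcal N=0$.

The range of $I+K$ is closed and has finite codimension, and the images of test elements under $\Lambda$ are dense. So there are a bounded operator $R_1$ on $\mathcal Y$ and a finite-rank operator $R_2$, with values in the test elements of $\mathcal U$, such that $(I+K)R_1+\Lambda R_2=I$. Put $R=\Pi S_0R_1+R_2$. Then $\Lambda R=I$ and
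\[
R-S_0=-\Pi S_0(KR_1+\Lambda R_2)+(\Pi-I)S_0+R_2 .
\]
Each term on the right is bounded from $\|\cdot\|_0$ to $\|\cdot\|_1$.
\end{proof}

\subsection{Exact controllability of the nonlinear plant}
\begin{thm}\label{th:local}
Under Assumptions \ref{a1} and \ref{a2}, let $L$ be noncritical and $T>2(L+\tau)$. There are $\delta_0,C_0>0$ with the following property. Any two states $X^0,X^1$ within distance $\delta\le\delta_0$ of $E_L$ are joined by a motion on $[0,T]$. This motion stays within $C_0\delta$ of $E_L$, and $|\ddot l|\le C_0\delta$.
\end{thm}
\begin{proof}
\emph{Step 1: matching the payload.}
By Lemma \ref{lm:wp} there are motions $(l^i,V^i)$ on $[-3T,4T]$, $O(\delta)$-close to rest, that pass through $X^0$ at $t=0$ and through $X^1$ at $t=T$, respectively. Let $(\zeta^i,u^i)$ be their payload data. With a fixed cutoff, form an input $u^*$ that equals $u^0$ for $t\le t_0$ and $u^1$ for $t\ge t_1$. Then $\|u^*\|_1\le C\delta$.

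For a small Lipschitz function $v$ supported in $\mathcal I$, set $u=u^*+v+\sum_ip_i\omega_i$. By the implicit function theorem there is a unique small $p\in\mathbb R^5$ for which \eqref{ode} steers $\zeta^0(t_0)$ to $\zeta^1(t_1)$. It depends continuously on $v$ in $\|\cdot\|_0$, and
\begin{equation}\label{p}
|p|\le C\big(\delta+\|v-\Pi v\|_0+\|v\|_0^2\big).
\end{equation}
Thus $(\zeta,u)$ equals $(\zeta^0,u^0)$ before $t_0$ and $(\zeta^1,u^1)$ after $t_1$. Let $V,l,\Phi$ be the result of solving upward.

Consider the characteristic $dt/dx=-1/c$ of $V^0$ that starts at $(0,t_0)$. It meets $x=l^0(t)$ at a time $s_0=t_0-\tau+O(\delta)$, which does not depend on $v$. By uniqueness, $V=V^0$ on this curve and in its past, for $t\ge-2T$. Hence $l=l^0$ and $\Phi=0$ for $t\le s_0$, and $\phi_+(s_0)=t_0$. In the same way there is $s_1=t_1+\tau+O(\delta)$ with $\Phi=0$ for $t\ge s_1$ and $\phi_-(s_1)=t_1$.

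Let $\sigma$ be the increasing affine map of $\mathcal J$ onto $[s_0,s_1]$, and define
\[
H(v)=\ddot\Phi\circ\sigma,\qquad\varphi(v)=(\phi_+,\phi_-,\eta_+,\eta_-)\circ\sigma .
\]
Then $H(v)\in\mathcal Y$, and $\varphi(v)\in\mathcal K_\rho$ with $\rho\le C(\delta+\|W\|_1)$. If $H(v)=0$, then $\Phi=0$.

\emph{Step 2: a fixed point.}
For constants $1\le A_0\le A_1\le A_2$ to be chosen, let
\[
\mathcal C=\big\{(h,\phi):\ h\in\mathcal Y,\ \|h\|_0\le A_0\delta,\ \|h\|_1\le A_1\delta,\ \phi\in\mathcal K_{A_2\delta}\big\}.
\]
This set is convex and compact in the uniform topology. Let $\Pi_{\mathcal Y}$ project the continuous functions supported in $\mathcal J$ onto $\mathcal Y$, along two smooth functions. For $(h,\phi)\in\mathcal C$ put
\begin{equation}\label{map}
v=S_\phi h+(R-S_0)h,\qquad\hat\phi=\varphi(v),\qquad
\hat h=h-H(v)+\Pi_{\mathcal Y}(\Sigma_{\hat\phi}-\Sigma_\phi)v .
\end{equation}
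Below, $C$ does not depend on the $A_i$, while the constants in $O(\delta^2)$ may. Lemmas \ref{lm:S} and \ref{lm:R} give $\|v\|_j\le CA_j\delta$ for $j=0,1$, and $\|v-Rh\|_0=O(\delta^2)$. Since $Rh\in\mathcal U$, \eqref{p} and \eqref{side} yield
\[
\|u-v\|_1\le C\delta+O(\delta^2),\qquad\|W\|_j\le CA_j\delta+O(\delta^2).
\]
In particular,
\begin{equation}\label{f1}
\|\hat\phi-\phi^0\|_1\le CA_1\delta+O(\delta^2),\qquad\|(\Sigma_{\hat\phi}-\Sigma_\phi)v\|_0=O(\delta^2).
\end{equation}

Let $W^\ell$ be the linear solution generated by $Rh$, so that $\ddot\Phi^\ell=h$. On $x=0$ it differs from $W$ by at most $C\delta+O(\delta^2)$. Also $\|\ddot\Phi\circ\sigma-\ddot\Phi\|_0=O(\delta^2)$. So \eqref{e3} gives
\begin{equation}\label{f2}
\|\hat h\|_0\le C\delta+O(\delta^2).
\end{equation}
For the Lipschitz norm, use $\Sigma_\phi S_\phi=I$ to write
\[
\hat h=-\Sigma_\phi(R-S_0)h-\big(H(v)-\Sigma_{\hat\phi}v\big)+(\Pi_{\mathcal Y}-I)(\Sigma_{\hat\phi}-\Sigma_\phi)v .
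\]
Estimate the three terms by Lemma \ref{lm:R}, \eqref{e1} and \eqref{f1}, respectively. This gives
\begin{equation}\label{f3}
\|\hat h\|_1\le CA_0\delta+O(\delta^2).
\end{equation}

Choose $A_0>C$, then $A_1>CA_0$, then $A_2>CA_1$, and finally $\delta_0$ small. By \eqref{f1}--\eqref{f3}, the map $(h,\phi)\mapsto(\hat h,\hat\phi)$ sends $\mathcal C$ into itself. It is continuous in the uniform topology, by Lemma \ref{lm:S}, \eqref{Xi} and the continuous dependence of $V$ on its data. Schauder's theorem gives a fixed point. There $\hat\phi=\phi$, so \eqref{map} gives $H(v)=0$. We have obtained a motion with $\|W\|_1\le C_0\delta$.

\emph{Step 3: the end states.}
Choose $\alpha$ with $1<\alpha<1/\bar c(L)$ and $\alpha L<t_0$, and put $t'=t+\alpha x$. We claim that $Y=V-V^0$ vanishes in the region $0\le x\le l^0(t)$, $t\ge-2T$, $t'\le t_0$. It vanishes on $x=0$ and for $t\le-T$.

Decompose $Y$ into characteristic components for $V^0$. Each has derivative $O(|Y|)$ along its characteristic. Follow the characteristics in the direction of decreasing $t'$. By the choice of $\alpha$, all of them move toward $x=0$, except those of the $Q_+$ family, which move toward $x=l^0(t)$.

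On that boundary we have $\Xi(V^0)=0$ and $\Xi(V(l(t),t))=0$. By \eqref{miss} we also have $|l-l^0|\le C|r-r^0|$ there. The derivative of $\Xi$ with respect to $Q_+$ is nonzero at rest. Hence the $Q_+$ component of $Y$ is bounded on this boundary by a multiple of the other components.

Let $m(s)$ be the supremum of $|Y|$ over $t'\le s$. Integration along characteristics now gives $m(s)\le C\int^sm$, so $m=0$. For small $\delta$ the region contains the cable at $t=0$. Thus the state at $t=0$ is $X^0$. The time-reversed argument, using $t_1<T-L$, shows that the state at $t=T$ is $X^1$.
\end{proof}

\begin{remark}
\emph{The threshold $2(L+\tau)$ cannot be lowered for the linearized plant \eqref{lin}. Let $L$ be noncritical, with eigenfrequencies $k_j$. The modal coordinates obey $\ddot q_j+k_j^2q_j=b_j\ddot l$ with $b_j\ne0$. Suppose that $\ddot l\in L^2(0,T)$ brings the first mode to rest and leaves the others at rest at time $T$. Then the entire function $\int_0^T\ddot l\,e^{ikt}dt$ is not zero, but it vanishes at $\pm k_j$ for $j\ge2$. By Weyl's law, the number of $k_j$ below $k$ is asymptotic to $k(L+\tau)/\pi$. Jensen's formula then forces $T\ge2(L+\tau)$.}
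\end{remark}

\section{Transfer Between Arbitrary Lengths}\label{sec:global}
Theorem \ref{th:local} gives no information at a critical length. The winch can, however, leave such a length while exciting very little vibration.

\begin{lem}\label{lm:slow}
Let $l_*$ be smooth and positive, equal to $l_0$ on $(-\infty,0]$ and to $l_1$ on $[1,\infty)$. For small $\epsilon>0$, the input $l(t)=l_*(\epsilon t)$ produces a smooth motion on $[0,1/\epsilon]$ starting from $E_{l_0}$. Its state at time $t$ is within $C\epsilon$ of $E_{l(t)}$, and its final state is within $C\epsilon^3$ of $E_{l_1}$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{thm}\label{th:main}
Consider the plant \eqref{m1}--\eqref{m3} under Assumption \ref{a1}.

1) Let $F_1\ne0$. For all $l_0,l_1>0$ and $\varrho>0$ there are $T,\delta>0$ such that the winch steers every state within $\delta$ of $E_{l_0}$ exactly to every state within $\delta$ of $E_{l_1}$ in time $T$. The motion stays within $\varrho$ of the set of rest states with lengths between $l_0$ and $l_1$.

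2) Let $F_1\ne0$. There is an open set of states, containing all rest states, in which any two states are joined by a motion.

3) Let $F_1=0$. A motion that passes through a rest state is vertical at all times. Hence the conclusion of 1) fails for every $l_0$ and $l_1$.
\end{thm}
\begin{proof}
1) By Lemma \ref{lm:crit} there is a noncritical $L$ as close to $l_1$ as we wish. By Theorem \ref{th:local} there is a ball around $E_L$ in which any two states are joined, in a fixed time, by a motion that stays as close to $E_L$ as we wish.

Lemma \ref{lm:slow}, applied to a monotone profile, gives a smooth motion from $E_{l_0}$ into the interior of this ball. By Lemma \ref{lm:wp}, every state near $E_{l_0}$ is carried into the ball, in the same time, by a nearby motion. Apply the same argument at $E_{l_1}$ and reverse time. It shows that every state near $E_{l_1}$ is reached from a state in the ball. Join these two motions by Theorem \ref{th:local}.

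2) Apply 1) with $l_0=l_1=l$, and take the union over $l$ of the resulting open balls. Every state in this union can be steered to a rest state and reached from one. Any two rest states are joined by 1).

3) When $F_1=0$, reflection in the vertical axis maps motions to motions with the same $l(\cdot)$, and it fixes the rest states. Part 1) of Lemma \ref{lm:wp} does not use Assumption \ref{a2}. So a motion through a rest state equals its reflection, and is vertical. On the other hand, perturbing $\theta$ on a compact subset of $(0,l_0)$ and integrating $r$ from the top gives nonvertical states arbitrarily close to $E_{l_0}$.
\end{proof}

\begin{remark}
\emph{Suppose that the final length $l_1$ is noncritical. Any smooth descent profile may then be prescribed in advance, as in \cite{WK}, provided that it is run slowly enough. By Lemma \ref{lm:slow} and Theorem \ref{th:local}, a final winch correction of size $O(\epsilon^3)$ leaves the nonlinear cable and the payload exactly at rest. This correction may last any fixed time exceeding the sum of the two round-trip times.}
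\end{remark}

\section{Conclusion and Future Work}\label{sec:end}
For a planar, taut, undamped Hookean cable near its rest states, a nonzero current makes the winch sufficient for exact control of all longitudinal and lateral vibrations. The current bends the cable, and gravity makes the resulting wave conversion unequal at the two ends. Changing the length overcomes the remaining resonances. Without a current, the winch cannot bring a laterally deflected cable to rest in finite time.

The controls are obtained by a fixed-point argument and require the full initial state and a known model. An output-feedback realization, the effect of distributed drag, and the minimal time at critical lengths are left for future work.

\section*{Appendix}
\textbf{\emph{Proof of Lemma \ref{lm:crit}:}}
All coefficients are taken at rest, and bars are omitted.

\emph{Step 1: a frequency bound.}
Fix $L_*$. We show that a critical mode with $L\le L_*$ satisfies $k^2L\le C$. Assume $k\ge1$, and write $\psi=\psi_1e+\psi_2e^\perp$ and $\psi'=\pi_1e+\pi_2e^\perp$. Then
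\[
\psi_1'=\pi_1+\kappa\psi_2,\quad\psi_2'=\pi_2-\kappa\psi_1,\quad
\pi_1'=-k^2\psi_1+\kappa\pi_2,\quad\pi_2'=-k^2c^{-2}\psi_2-\kappa\pi_1 .
\]
Take $\psi$ real, and set
\[
z_1=\pi_1-\kappa(1+2N)\psi_2+i\big(k\psi_1+2N\kappa\pi_2/k\big),\qquad
z_2=c^{-1/2}\psi_2-ic^{1/2}\pi_2/k .
\]
Using $c^{-2}=1+1/N$, and writing $*$ for complex conjugation, we find
\[
z_1'=ikz_1+m_1z_2+m_2z_2^*+O(|z|/k),\qquad z_2'=ikc^{-1}z_2+m_3z_2^*+O(|z|/k),
\]
where the $m_j(x)$ are smooth, real and independent of $k$. At $x=L$ we have $\psi_1=\pi_1=\pi_2=0$. We may therefore normalize so that $z_2(L)=1$ and $z_1(L)=-\gamma(L)$. Gronwall's inequality then gives $|z|\le C$.

Put
\[
y_1=z_1+\frac ik\Big(\frac{m_1z_2}{c^{-1}-1}-\frac{m_2z_2^*}{c^{-1}+1}\Big),\qquad y_2=z_2-\frac{i\,cm_3}{2k}z_2^* .
\]
Then $y_1'=iky_1+O(1/k)$ and $y_2'=ikc^{-1}y_2+O(1/k)$. At $x=L$ the $z_j$ are real and the corrections are imaginary. With $\varepsilon=L/k+k^{-2}$, it follows that
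\[
|y_1(0)|=\gamma(L)+O(\varepsilon),\qquad|y_2(0)|=1+O(\varepsilon).
\]
At $x=0$ we have $\pi_j=\mu\psi_j$. Hence $\operatorname{Im}z_2=O(1/k)$ and $|\operatorname{Re}z_2|^2=1+O(\varepsilon)$, and
\[
\gamma(0)\operatorname{Re}z_2=-\operatorname{Re}y_1+\frac\mu k\operatorname{Im}y_1+O(k^{-2}).
\]
The Cauchy--Schwarz inequality gives $\gamma(0)\le\gamma(L)+C\varepsilon$. Since $\gamma'<0$ on $[0,L_*]$, we obtain $L\le C(L/k+k^{-2})$. Therefore $k^2L\le C$.

\emph{Step 2: short cables are not critical.}
Normalize a critical mode by $\psi(L)=e^\perp(L)$. For small $L$, Step 1 shows that $kL$ is small, so $\psi_2>0$ on $[0,L]$. The function $f=e(L)\cdot\psi$ satisfies $f(L)=f'(L)=0$ and
\begin{equation}\label{f}
f''+k^2f=-d,\qquad d=k^2N^{-1}\psi_2\sin\big(\theta(L)-\theta(x)\big).
\end{equation}
Here $d>0$ on $[0,L)$. For $kL<\pi/2$ this gives
\[
f(0)=-\int_0^L\frac{\sin kx}{k}\,d(x)\,dx<0,\qquad f'(0)=\int_0^L\cos(kx)\,d(x)\,dx>0,
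\]
which contradicts $f'(0)=\mu f(0)$.

\emph{Step 3: discreteness.}
Rescale to $[0,1]$ and use $G^{1/2}\psi$ as the unknown. Then \eqref{eig} is a self-adjoint family with compact resolvent, given by forms on $H^1(0,1)$ that are analytic in $L\in(0,\infty)$. Such a family has eigenvalues $k_j^2$ and a complete orthonormal set of eigenfunctions $\psi^{(j)}$ that are analytic on the whole interval \cite[Thm.~VII.3.9 and Sec.~VII.4]{Kato}.

A length is critical exactly when one of the analytic functions $e(L)\cdot\psi^{(j)}(L)$ or $k_i^2-k_j^2$, $i\ne j$, vanishes there. By Step 2 none of them vanishes identically. Near a given length, choose a level outside the spectrum and above the bound of Step 1. Only the finitely many branches below this level can be critical. So critical lengths have no accumulation point in $(0,\infty)$, and by Step 2 they do not accumulate at $0$.

\emph{Step 4: existence.}
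Fix $L$, and fix $F$ with $F_1,F_2>0$ and $|F|=1/24$, so that $c_0:=c(0)=1/5$. Let $g$ be small. Solve the differential equation in \eqref{eig} with $\psi(L)=e^\perp(L)$ and $\psi'(L)=0$. Write $\psi=fe(L)+f_\perp e^\perp(L)$, and put $s=L-x$, $K=k/c_0$ and $\alpha=KL$.

In $C^1$ we have $f_\perp=\cos Ks+O(g)$. By \eqref{f}, up to $O(g^2)$, the function $f$ is a positive multiple of
\[
g\big[(K^2-k^2)s\cos Ks-2K\sin Ks+k^{-1}(K^2+k^2)\sin ks\big].
\]
So, up to $O(g^2)$, the Wronskian $f_sf_\perp-f\,\partial_sf_\perp$ at $s=L$ is a positive multiple of
\[
g\big[(1-c_0^2)\cos^2\alpha-2+(1+c_0^2)\big(\cos c_0\alpha\cos\alpha+c_0^{-1}\sin c_0\alpha\sin\alpha\big)\big].
\]
The bracket is negative at $\alpha=2\pi$ and positive at $\alpha=5\pi/2$. For small $g$ the Wronskian therefore vanishes at some $\alpha$ in a fixed compact subset of $(2\pi,5\pi/2)$. There $\psi'(0)=\mu\psi(0)$ with $\mu=K\tan\alpha+O(g)>0$. For this value of $\mu$ the length $L$ is critical. \hfill$\square$

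\medskip
\textbf{\emph{Proof of Lemma \ref{lm:slow}:}}
Let $\mathbf n(p)=p-p/|p|$ for $|p|>1$, with inverse $\Gamma(n)=n+n/|n|$. The derivative of $\mathbf n$ is symmetric and positive definite. Define
\[
A(t)=-\frac d{dt}\big[\dot l\,\Gamma(\bar n(l))\big],\qquad
r^a(x,t)=-\int_x^{l(t)}\Gamma\big(\bar n(s)+(s+\mu^{-1})A(t)\big)\,ds .
\]
The vector $A=O(\epsilon^2)$ is the acceleration of the rest shape of length $l(t)$, and $r^a$ differs from that shape by $\epsilon^2$ times a smooth function of $(x,\epsilon t,\epsilon)$. Hence $r^a$ satisfies \eqref{m3}, and it satisfies \eqref{m1} and \eqref{m2} up to the error $f=A-r^a_{tt}$. This error and all its derivatives are $O(\epsilon^4)$. For $t\le0$ and $t\ge1/\epsilon$, the function $r^a$ is the rest shape.

Let $r$ be the smooth motion given by Lemma \ref{lm:wp}. Write $w=r-r^a$ in the variables $z=x/l$ and $t$, and put $\alpha=\dot l/l=O(\epsilon)$. Then
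\begin{equation}\label{w}
w_{tt}-2\alpha zw_{zt}-(\alpha^2+\dot\alpha)zw_z=\partial_z\mathcal F+f,\qquad
w_{tt}(0,t)=\mu l\mathcal F+f,\qquad w(1,t)=0,
\end{equation}
where
\[
\mathcal F=l^{-1}\big[\mathbf n(r^a_x+w_z/l)-\mathbf n(r^a_x)\big]-\alpha^2z^2w_z .
\]
The flux $\mathcal F$ is a smooth function of $(z,\epsilon t,\epsilon,w_z)$ that vanishes at $w_z=0$. For small $\epsilon$ and $w_z$, the matrix $\mathcal M=\partial\mathcal F/\partial w_z$ is symmetric and uniformly positive.

Put $w^j=\partial_t^jw$ and $\rho_j=\partial_t^j\mathcal F-\mathcal Mw_z^j$. With $\|\cdot\|$ the norm of $L^2(0,1)$, define
\begin{align*}
q^2&=\sum_{j=0}^3\big(\|w^{j+1}\|^2+\|w^j_z\|^2+|w^{j+1}(0,t)|^2\big),\\
\mathcal E&=\sum_{j=0}^3\Big[\int_0^1\big(|w^{j+1}|^2+w_z^j\cdot\mathcal Mw_z^j+2\rho_j\cdot w_z^j\big)dz+\frac{|w^{j+1}(0,t)|^2}{\mu l}\Big].
\end{align*}
Consider the maximal subinterval $[0,t_*)$ of $[0,1/\epsilon]$ on which the motion exists, $q\le\epsilon$, and $|w_z|\le\sqrt\epsilon$.

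For $j\le2$, the $j$th time derivative of \eqref{w} bounds both $\|\partial_z\partial_t^j\mathcal F\|$ and $|\partial_t^j\mathcal F|_{z=0}|$ by $C(q+\epsilon^4)$. Inverting $\mathcal F$ and arguing by induction on $j$, we obtain
\begin{equation}\label{sup}
\|w_z^j\|_{H^1}\le C(q+\epsilon^4),\qquad j\le2 .
\end{equation}
By the chain rule, for $j\le3$,
\[
|\rho_j|+|\partial_t\rho_j|\le C\Big(\epsilon+\sum_{i\le2}|w_z^i|\Big)\sum_{i\le3}|w_z^i| .
\]
Hence $\|\rho_j\|+\|\partial_t\rho_j\|\le C\epsilon q$ and $|\mathcal M_t|\le C\epsilon$. In particular $\mathcal E$ is equivalent to $q^2$.

Differentiate \eqref{w} $j$ times in $t$, multiply by $w^{j+1}$, and integrate by parts. The term $-2\alpha zw_z^{j+1}$ contributes $\alpha\|w^{j+1}\|^2$ and no boundary term. The flux at $z=0$ produces the time derivative of the last term of $\mathcal E$, up to errors of size $(\epsilon q+\epsilon^4)q$. All commutators with $\alpha$ and $l$ are $O(\epsilon q)$. Summing over $j\le3$ gives
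\[
\dot{\mathcal E}\le C\epsilon\,\mathcal E+C\epsilon^4\sqrt{\mathcal E},\qquad\mathcal E(0)=0 .
\]
Thus $q\le C\epsilon^3$ on $[0,t_*)$, with $C$ independent of $\epsilon$.

Finally, solve \eqref{w} for $w_{zz}$, differentiate, and use \eqref{sup}. This bounds all space-time derivatives of $w$ of order at most four by $C\epsilon^3$ in $L^2(0,1)$. Those of order at most three are therefore uniformly $O(\epsilon^3)$, and they control $V$ in $C^1$. For small $\epsilon$ the assumed bounds hold with room to spare, so Lemma \ref{lm:wp} continues the motion to $t=1/\epsilon$. The state defined by $r^a$ is within $O(\epsilon)$ of $E_{l(t)}$ and equals $E_{l_1}$ at the final time. Both estimates of the lemma follow. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{WK} J. Wang and M. Krstic, ``Vibration suppression for coupled wave PDEs in deep-sea construction,'' arXiv:1911.08455, 2019.
\bibitem{Bohm} M. B\"ohm, M. Krstic, S. K\"uchler and O. Sawodny, ``Modeling and boundary control of a hanging cable immersed in water,'' \emph{J. Dyn. Syst. Meas. Control}, 136, 011006, 2014.
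\bibitem{PR} N. Petit and P. Rouchon, ``Flatness of heavy chain systems,'' \emph{SIAM J. Control Optim.}, 40, pp. 475--495, 2001.
\bibitem{Kchain} M. Krstic, ``The heavy chain PDE: Rapid stabilization by backstepping,'' arXiv:2609.14947, 2026.
\bibitem{Schmidt} E. J. P. G. Schmidt, ``On a non-linear wave equation and the control of an elastic string from one equilibrium location to another,'' \emph{J. Math. Anal. Appl.}, 272, pp. 536--554, 2002.
\bibitem{LS} G. Leugering and E. J. P. G. Schmidt, ``On exact controllability of networks of nonlinear elastic strings in 3-dimensional space,'' \emph{Chin. Ann. Math. Ser. B}, 33, pp. 33--60, 2012.
\bibitem{Fujino} Y. Fujino, P. Warnitchai and B. M. Pacheco, ``Active stiffness control of cable vibration,'' \emph{J. Appl. Mech.}, 60, pp. 948--953, 1993.
\bibitem{Gattulli} V. Gattulli, M. Pasca and F. Vestroni, ``Nonlinear oscillations of a nonresonant cable under in-plane excitation with a longitudinal control,'' \emph{Nonlinear Dyn.}, 14, pp. 139--156, 1997.
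\bibitem{Alabau} F. Alabau-Boussouira, ``A two-level energy method for indirect boundary observability and controllability of weakly coupled hyperbolic systems,'' \emph{SIAM J. Control Optim.}, 42, pp. 871--906, 2003.
\bibitem{AdT} S. Avdonin and L. de Teresa, ``The Kalman condition for the boundary controllability of coupled 1-d wave equations,'' arXiv:1902.08682, 2019.
\bibitem{AKM} F. Ammar Khodja and Y. Mokhtari, ``Boundary controllability of two coupled wave equations with space-time first-order coupling in 1-D,'' arXiv:2104.08960, 2021.
\bibitem{ACO} F. Alabau-Boussouira, J.-M. Coron and G. Olive, ``Internal controllability of first order quasi-linear hyperbolic systems with a reduced number of controls,'' \emph{SIAM J. Control Optim.}, 55, pp. 300--323, 2017.
\bibitem{Zhang} C. Zhang, ``Internal control of systems of semilinear coupled 1-D wave equations,'' arXiv:1705.01383, 2017.
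\bibitem{LiRao} T. Li and B. Rao, ``Exact boundary controllability for quasi-linear hyperbolic systems,'' \emph{SIAM J. Control Optim.}, 41, pp. 1748--1755, 2003.
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, 30, pp. 1024--1065, 1992.
\bibitem{Rosier} L. Rosier, ``Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain,'' \emph{ESAIM Control Optim. Calc. Var.}, 2, pp. 33--55, 1997.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{CT} J.-M. Coron and E. Tr\'elat, ``Global steady-state stabilization and controllability of 1D semilinear wave equations,'' \emph{Commun. Contemp. Math.}, 8, pp. 535--567, 2006.
\bibitem{Beauchard} K. Beauchard, ``Controllability of a quantum particle in a 1D variable domain,'' \emph{ESAIM Control Optim. Calc. Var.}, 14, pp. 105--147, 2008.
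\bibitem{Antman} S. S. Antman, \emph{Nonlinear Problems of Elasticity}, 2nd ed., Springer, 2005.
\bibitem{LiYu} T. Li and W. Yu, \emph{Boundary Value Problems for Quasilinear Hyperbolic Systems}, Duke University Mathematics Series V, 1985.
\bibitem{Wang} Z. Wang, ``Exact controllability for nonautonomous first order quasilinear hyperbolic systems,'' \emph{Chin. Ann. Math. Ser. B}, 27, pp. 643--656, 2006.
\bibitem{LRW} T. Li, B. Rao and Z. Wang, ``Exact boundary controllability and observability for first order quasilinear hyperbolic systems with a kind of nonlocal boundary conditions,'' arXiv:0908.1302, 2009.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\end{thebibliography}
\end{document}
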